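# Growth Conditions for Double Integral Functionals and the Limits of the Schur Test

Claude

*Autonomous unpublished manuscript*

Let $J_f(u)=\iint f(x,y,u(x),u(y))\,dx\,dy$, where $f\ge0$ is a Carathéodory integrand which is separately quasiconvex and of degree at most $d$ in its last two arguments. For $d\le p$, we show that the unit ball of $L_p$ lies in a level set of $J_f$ if and only if $f$ satisfies a pointwise growth condition. For $d>p$, we show that no test of finite order characterizes this inclusion. Such a test is any condition built from $f$ by Borel operations and integrations in a bounded number of variables, with auxiliary integrable functions subject to convex pointwise or semidefinite constraints. In particular, for $1<r,q<\infty$, a test of finite order characterizes the nonnegative kernels bounded from $L_r$ to $L_q$ if and only if $q\le r$.

*Keywords:* Integral functional, level sets, multipliers, growth conditions, Schur test, Urysohn operator

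*Mathematics Subject Classification:* 46E30, 47G10, 47H30, 49J45, 03C13

## 1. Introduction

On an atomless measure space, inequalities between integral functionals come from inequalities between integrands. A. Bourass and E. Giner [7], following A. Fougères and R. Vaudène, prove under a Slater condition that an inclusion of level sets is equivalent to a pointwise growth condition involving Kuhn-Tucker multipliers. This paper determines how far that principle extends to double integrals.

The question contains a classical problem: to recognize the nonnegative kernels which are bounded from $L_r$ to $L_q$. For $q\le r$ it is solved by the Schur test and its converse; see E. Gagliardo [12] and, for multilinear forms, M. Cwikel and R. Kerman [9]. For $r<q$ there are sufficient conditions, such as that of G. O. Okikiolu [16], and characterizations for kernels of potential type [17]. Sufficient conditions for Urysohn operators are given in [15], and for double integral functionals by P. Elbau [11]. For general kernels and $1<r<q<\infty$, we know of no earlier characterization by a condition of this kind, and of no proof that none exists.

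We prove that none exists among the *tests of finite order*. These include mixed norm conditions, conditions on iterated kernels, testing on level sets of the kernel, and factorizations of Schur type. They are subject to three restrictions: the number of variables is bounded, no geometry of the underlying space is used, and auxiliary functions are integrable and enter convexly.

In section 2, we treat nonnegative separately quasiconvex integrands. The existence of a multiplier is shown to be equivalent to a growth condition, which is a nonlinear Schur test. If the degree is at most $p$, both are equivalent to the inclusion of level sets.

In section 3, we define tests of order $n$, and an equivalence between kernels which they cannot detect. This adapts ideas from finite model theory [3], [10], [13] and from graph limits [6].

In section 4, we construct equivalent kernels with different norms from $L_r$ to $L_q$, for $1<r<q<\infty$. The parity argument is that of J.-Y. Cai, M. Fürer and N. Immerman [8], which A. Atserias and A. Dawar [2] applied to optimization problems. The difficulty here is to make the norm depend on the parity. We overcome it with matrices whose extremal vectors carry a sign that no $n$ rows and columns determine.

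In section 5, we deduce the exact range in which a test of finite order exists, for positive operators, double integral functionals and Urysohn operators.

## 2. Multipliers and growth conditions

We take $\Omega=[0,1]$ with Lebesgue measure, $1\le p<\infty$ and $\mathbb N=\{0,1,\dots\}$. The conjugate exponent of $q$ is $q'$. An *integrand* is a function $f:\Omega^2\times\mathbb R^2\to[0,\infty)$, measurable in $(x,y)$ and continuous in $(s,t)$. On $L_p=L_p(\Omega)$ we set
$$J_f(u)=\iint f(x,y,u(x),u(y))\,dx\,dy,\qquad I_p(u)=\int|u|^p\,dx .$$
The level set $\{u\in L_p: J(u)\le c\}$ is denoted by $J^{\le c}$.

**Definition 2.1.** $\mathcal F$ is the class of integrands which are separately quasiconvex: the sublevel sets of $f(x,y,\cdot,t)$ and of $f(x,y,s,\cdot)$ are intervals. For $d>0$, $\mathcal F_d$ consists of the $f\in\mathcal F$ of *degree at most $d$*: for some constant $C$,
$$f(x,y,\lambda s,\lambda t)\le C\lambda^d f(x,y,s,t)\qquad\text{for all }\lambda\ge1 .$$

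**Lemma 2.2.** *For any integrand $f$, the following assertions are equivalent: $J_f$ is finite on $L_p$; $I_p^{\le1}\subset J_f^{\le c}$ for some real $c$; $J_f$ is bounded on bounded sets.*

**Proof.** By Fatou's lemma $J_f$ is lower semicontinuous. If it is finite, Baire's theorem shows that it is bounded on some ball. It thus suffices to deduce the third assertion from a bound $J_f\le C$ on a closed ball of centre $u_0$ and radius $\delta>0$.

Given $u$, split $\Omega$ into $m\le1+2\delta^{-p}I_p(u-u_0)$ intervals, on each of which $|u-u_0|^p$ has integral at most $\delta^p/2$. If $U$ is the union of two of them, then $u1_U+u_01_{\Omega\setminus U}$ is in the ball. So $U\times U$ contributes at most $C$ to $J_f(u)$, and $J_f(u)\le Cm^2$. ∎

The next result takes the place of the interchange theorem of [7]. The use of quantiles in its proof is familiar in submodular optimization [4].

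**Proposition 2.3.** *Let $F_{ij}\ge0$ ($i,j\in\mathbb N$) be measurable functions on $\Omega^2$, nondecreasing in $i$ and in $j$. Let $h_j\ge0$ be integrable on $\Omega$, and $c\in\mathbb R$. Suppose that for every bounded measurable $u:\Omega\to\mathbb N$,*
$$\iint F_{u(x)u(y)}(x,y)\,dx\,dy\le c+\int h_{u(x)}(x)\,dx .\tag{1}$$
*Then there are integrable functions $A_j\ge0$ on $\Omega^2$ and $a$ on $\Omega$, with $\int a\le2c$, such that almost everywhere*
$$F_{ij}(x,y)\le A_i(x,y)+A_j(y,x),\qquad \int A_j(x,y)\,dy\le a(x)+2h_j(x).\tag{2}$$

**Proof.** Constant functions in (1) and monotonicity show that the $F_{ij}$ are integrable. Fix $m$ and keep only the indices $i,j\le m$. Let $F^m_{ij}$ and $h^m_j$ be the averages over the dyadic cells of generation $m$. They satisfy (1) for functions $u$ which are constant on cells.

Let $\mathcal A$ be the set of families $(A_j)_{j\le m}$, constant on cells, which satisfy $0\le A_j\le2\max F^m_{mm}$ and the first inequality of (2) for $F^m$. Let $\mathcal N$ be the set of probability vectors $(\nu_j(x))_{j\le m}$, constant on cells. Both sets are convex, compact and finite dimensional. Put
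$$\Lambda(A,\nu)=\int\sum_j\nu_j(x)\Big(\int A_j(x,y)\,dy-2h^m_j(x)\Big)dx .$$

Suppose first that all $\nu_j>0$. For $0<\theta<1$, let $u_\theta(x)$ be the least $j$ with $\nu_0(x)+\dots+\nu_j(x)\ge\theta$. Put $\varphi_\theta(x,y)=F^m_{u_\theta(x)u_\theta(y)}(x,y)$. Define $A_j(x,y)$ as the mean of $\varphi_\theta(x,y)+\varphi_\theta(y,x)$ over $\{\theta:u_\theta(x)=j\}$. If $u_\theta(x)=i$ and $u_{\theta'}(y)=j$, then
$$F^m_{ij}(x,y)\le\varphi_{\max(\theta,\theta')}(x,y)\le\varphi_\theta(x,y)+\varphi_{\theta'}(x,y).$$
Averaging over such $\theta,\theta'$ gives $A\in\mathcal A$. Moreover, by (1),
$$\Lambda(A,\nu)=2\int_0^1\Big(\iint\varphi_\theta-\int h^m_{u_\theta}\Big)d\theta\le2c .$$

By continuity, $\min_{\mathcal A}\Lambda(\cdot,\nu)\le2c$ for every $\nu\in\mathcal N$. The minimax theorem gives $A^m\in\mathcal A$ such that
$$a^m(x)=\max_{j\le m}\Big(\int A^m_j(x,y)\,dy-2h^m_j(x)\Big)$$
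has integral at most $2c$.

The nonnegative sequences $(a^m+2h_0^m)_m$ and $(A^m_j)_{m\ge j}$ are bounded in $L_1$. By Komlós' theorem [14], a bounded sequence in $L_1$ has a subsequence all of whose subsequences converge almost everywhere in the Cesàro sense to one integrable function. A diagonal argument gives one subsequence serving for all our sequences. Call the limits $a+2h_0$ and $A_j$. Since $F^m_{ij}\to F_{ij}$ and $h^m_j\to h_j$ almost everywhere, Fatou's lemma gives (2) and $\int a\le2c$. ∎

**Theorem 2.4.** *For $f\in\mathcal F$, the following assertions are equivalent:*

*(M) there are $c,\lambda\ge0$ such that $J_f\le c+\lambda I_p$ on $L_p$;*

*(G) there are integrable $A_j\ge0$ on $\Omega^2$, $a\in L_1$ and $b\ge0$ such that, almost everywhere and for all $i,j\in\mathbb N$,*
$$f(x,y,s,t)\le A_i(x,y)+A_j(y,x)\quad\text{if }|s|\le2^i,\ |t|\le2^j,$$
$$\int A_j(x,y)\,dy\le a(x)+b\,2^{jp}.$$

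*If $f\in\mathcal F_p$, they hold if and only if $I_p^{\le1}\subset J_f^{\le c}$ for some real $c$.*

**Proof.** Assume (G). Using at each point the least admissible indices, we get for $u_1,u_2\in L_p$
$$\iint f(x,y,u_1(x),u_2(y))\,dx\,dy\le2\int a+2b+2^pb\,\big(I_p(u_1)+I_p(u_2)\big).\tag{3}$$
This gives (M).

Assume (M), and let $F_{ij}(x,y)$ be the largest of the four numbers $f(x,y,\pm2^i,\pm2^j)$. By separate quasiconvexity, it is the maximum of $f(x,y,s,t)$ over $|s|\le2^i$, $|t|\le2^j$. Let $u:\Omega\to\mathbb N$ be bounded and measurable. Apply (M) to $\pm2^u$, with independent random signs on the dyadic intervals of generation $m$. Taking expectations and letting $m\to\infty$, we obtain
$$\tfrac14\iint F_{u(x)u(y)}(x,y)\,dx\,dy\le c+\lambda\int2^{pu(x)}dx .$$
Proposition 2.3 now gives (G).

Clearly (M) implies an inclusion of level sets. Conversely, if $f\in\mathcal F_p$ and $I_p^{\le1}\subset J_f^{\le c}$, scaling gives $J_f\le Cc\max(1,I_p)$, hence (M). ∎

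## 3. Tests of finite order

A *kernel* is a measurable function $K:\Omega^2\to[0,\infty)$. It acts by $Kv(x)=\int K(x,y)v(y)\,dy$, and $\|K\|_{r\to q}\in[0,\infty]$ is its norm from $L_r$ to $L_q$. We use the same notation on finite probability spaces. Fix $n\ge2$.

**Definition 3.1.** The *terms of order $n$* form the smallest class of rules, each assigning to $K$ a function $\Omega^n\to[0,\infty]$, which contains $K(x_1,x_2)$ and is stable under:

- permutation of the variables;
- the integration $E\tau(x)=\int\tau(x_1,\dots,x_{n-1},y)\,dy$;
- composition of a sequence of terms with a Borel map $[0,\infty]^{\mathbb N}\to[0,\infty]$.

Let $\mathcal T$ be the set of all compositions of $E$ and of permutations of the variables. For a sequence $w=(w_j)$ in $L_1(\Omega^n)$, put $Dw(x)=(Tw_j(x))_{T,j}$. This is a point of $\mathbb R^{\mathcal T\times\mathbb N}$, which carries the product topology.

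**Definition 3.2.** A *test of order $n$* consists of:

- a sequence $\tau$ of terms of order $n$;
- closed convex sets $C(z)\subset\mathbb R^{\mathcal T\times\mathbb N}$, possibly empty, for $z\in[0,\infty]^{\mathbb N}$;
- a set $\mathcal S\subset\mathbb N$, possibly empty, and an integer $m$ with $0\le3m\le n$.

The kernel $K$ *passes* the test if there is a sequence $w$ in $L_1(\Omega^n)$ such that:

(i) $Dw(x)\in C(\tau_K(x))$ almost everywhere;

(ii) for $j\in\mathcal S$, $w_j$ depends only on the first $2m$ variables and is a square integrable, symmetric, positive semidefinite kernel on $\Omega^m\times\Omega^m$.

Tests on integrands are defined in the same way, starting from all the terms $f(x_1,x_2,s,t)$ with $s,t\in\mathbb R$. For fixed $\varphi$, a test applied to the integrands $K(x,y)\varphi(s,t)$ is a test on $K$ of the same order.

**Examples 3.3.** (a) Essential suprema and distribution functions in one variable are obtained from integrals by Borel operations. So mixed Lebesgue and Lorentz norms are terms. Since variables can be reused, all iterated kernels are terms of order 3. So is $\|K1_B\|_q$ for $B=\{y:K(x_1,y)>\lambda\}$. Any Borel condition on countably many terms is a test: take $C(z)$ to be the whole space or the empty set.

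(b) For $r\le q$, the tests of Schur and Okikiolu amount to the existence of $w_1,w_2\ge0$ and a constant $b$ such that
$$K\le w_1^{1/r'}w_2^{1/q},\qquad\int w_1\,dy\le b,\qquad\int w_2\,dx\le b .$$
These constraints are convex, because $1/r'+1/q\le1$. That an unknown does not depend on some variable is a linear constraint on $Dw$. This is therefore a test of order 2.

(c) Condition (G), written for rational $s,t$, is a test of order 2.

Some restriction on the notion of test is unavoidable. If the coordinate $x_1$ were a term, the norm itself would be a term, as a supremum over rational step functions.

**Definition 3.4.** Two kernels $K_0,K_1$ on a probability space are *$n$-equivalent* if there are measurable maps $\kappa_0,\kappa_1$, from the tuples of length at most $n$ to a countable set of *colours*, with the following properties. They agree on the empty tuple. Whenever $x,x'$ have the same length and $\kappa_i(x)=\kappa_{i'}(x')$, with $i,i'\in\{0,1\}$:

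(E1) if the length is 2, then $K_i(x)=K_{i'}(x')$;

(E2) the colours remain equal when the same permutation or deletion of entries is applied to $x$ and $x'$;

(E3) if the length is less than $n$, then $y\mapsto\kappa_i(x,y)$ and $y\mapsto\kappa_{i'}(x',y)$ have the same distribution.

**Theorem 3.5.** *Two $n$-equivalent kernels on $\Omega$ pass the same tests of order $n$.*

**Proof.** Consider the rules for which $\tau_{K_i}=\hat\tau\circ\kappa_i$, with $\hat\tau$ independent of $i$. By (E1)–(E3), they include $K(x_1,x_2)$ and are stable under the operations of 3.1. Hence every term has this form.

By (E3) and induction on the length, $\kappa_0$ and $\kappa_1$ have the same distribution $\nu$ on $\Omega^n$. Thus $U_i\phi=\phi\circ\kappa_i$ defines isometries $L_2(\nu)\to L_2(\Omega^n)$. The adjoint $U_i^*$ takes means over the colour classes.

Let $T$ be $E$ or a permutation. By (E2) and (E3), $TU_i=U_i\hat T$, with $\hat T$ independent of $i$. The adjoint $T^*$ is again $E$ or a permutation, so it also preserves the range of $U_0$. Hence $U_0^*T=\hat TU_0^*$. Consequently $S=U_1U_0^*$ commutes with every element of $\mathcal T$. It extends to a contraction of $L_1$ with the same property.

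Suppose that $K_0$ passes a test by means of $w$, and put $w_j'=Sw_j$. For almost every $x$, $Dw'(x)$ is the mean of $Dw$ over the class $\{\kappa_0=\kappa_1(x)\}$. Almost everywhere on this class, $Dw$ lies in the closed convex set $C(\tau_{K_1}(x))$. By the Hahn-Banach theorem, so does its mean. This proves (i) for $K_1$.

For (ii), let $\mathcal H_i\subset L_2(\Omega^{2m})$ be the closed subspace of functions of $\kappa_i$, viewed as Hilbert-Schmidt operators. Since $3m\le n$, (E2) and (E3) show that $\mathcal H_i$ is stable under products and transposition, and that $S:\mathcal H_0\to\mathcal H_1$ is a surjective isometry preserving both.

Let $j\in\mathcal S$. Then $w'_j$ is a symmetric element of $\mathcal H_1$. Suppose it has a negative eigenvalue. The corresponding spectral projection $Q'$ is a Hilbert-Schmidt limit of polynomials in $w_j'$ without constant term. So $Q'=SQ$ for an orthogonal projection $Q\in\mathcal H_0$. Then
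$$0>\langle w'_j,Q'\rangle=\langle w_j,Q\rangle\ge0,$$
a contradiction. Thus $K_1$ passes the test. The converse follows by symmetry. ∎

## 4. Equivalent kernels with different norms

Throughout this section $1<r<q<\infty$, and $\gamma=(q-1)/(r-1)>1$.

**Theorem 4.1.** *For every $n\ge2$, there are $n$-equivalent kernels $H_0,H_1$ on a finite set with uniform probability such that $\|H_0\|_{r\to q}<\|H_1\|_{r\to q}$.*

The proof occupies the rest of the section. We work with counting measures, and with nonzero nonnegative matrices $k$ having finite sets $X$ of rows and $Y$ of columns. Let $N(k)$ be the norm of $k$ from $\ell_r$ to $\ell_q$, and put
$$V_\delta(k)=\{v\ge0:\ \|v\|_r=1,\ \|kv\|_q\ge(1-\delta)N(k)\},\qquad V(k)=V_0(k).$$
The elements of $V(k)$ are the *maximizers*. They maximize $\|kv\|_q$ on the whole unit sphere, so they satisfy the Lagrange equation
$$N(k)^q\,v(y)^{r-1}=\sum_xk(x,y)\,(kv)(x)^{q-1}.\tag{4}$$
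If $k_\varepsilon\to k$, every limit of maximizers of $k_\varepsilon$ is a maximizer of $k$.

The first lemma is a form of the classical tensorization argument [5].

**Lemma 4.2.** *For $v\ge0$ on $Y\times Y'$, define the marginal $\bar v(y)=\|v(y,\cdot)\|_r$. Then*
$$\|(k\otimes k')v\|_q\le N(k')\,\|k\bar v\|_q .$$
*Hence $N(k\otimes k')=N(k)N(k')$, and $v\in V_\delta(k\otimes k')$ implies $\bar v\in V_\delta(k)$. If all entries of $k$ are positive, every maximizer of $k\otimes k'$ is a tensor product of maximizers.*

**Proof.** For each row $x$,
$$\|((k\otimes k')v)(x,\cdot)\|_q\le N(k')\Big\|\sum_yk(x,y)v(y,\cdot)\Big\|_r\le N(k')\,(k\bar v)(x).$$
This proves the inequality. Product vectors give $N(k\otimes k')\ge N(k)N(k')$. For a maximizer, equality holds in the triangle inequality above. If all $k(x,y)>0$, the strict convexity of $\ell_r$ forces the vectors $v(y,\cdot)$ to be proportional. ∎

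A group acting on $Y$ acts on vectors by $(gv)(gy)=v(y)$.

**Definition 4.3.** A matrix $k$ with positive entries has an *$n$-hidden sign* if there are a finite group $G$ acting on $X$ and $Y$, with $k(gx,gy)=k(x,y)$, and a surjective homomorphism $\chi:G\to\{\pm1\}$ such that:

(a) some continuous $\theta:\mathbb R_+^Y\to\mathbb R$ satisfies $\theta(gv)=\chi(g)\theta(v)$ and has no zero on $V(k)$;

(b) any set of at most $n$ elements of $X\sqcup Y$ is fixed pointwise by some $g$ with $\chi(g)=-1$.

An element with $\chi(g)=-1$ is called *odd*.

**Proposition 4.4.** *For every $n\ge0$, some matrix has an $n$-hidden sign.*

The induction was suggested by the block constructions of intersecting spread families; see [1].

**Proof.** For $n=0$, take $k=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}$, the group exchanging the two indices, and $\theta(v)=v_1-v_2$. Since $r<q$, for small $\varepsilon>0$ we have $(1+\varepsilon)2^{1/q-1/r}<1\le N(k)$. So the constant unit vector is not a maximizer, and (a) holds.

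Suppose that $k$ has an $n$-hidden sign. Add a row $*$ and a column $*$, both fixed by $G$, with all new entries equal to $\varepsilon$. Call the result $k_\varepsilon$, and extend $\theta$ by ignoring the new coordinate. As $\varepsilon\to0$, limits of maximizers vanish at $*$ and restrict to elements of $V(k)$. We may therefore fix $\varepsilon>0$, and then $\delta>0$, such that $\theta$ has no zero on $V_\delta(k_\varepsilon)$.

Let $\hat k$ be the submatrix of $k_\varepsilon^{\otimes m}$ formed by the rows and columns having at least one coordinate $*$. The group $G^m$ acts on it, and we put $\hat\chi(g)=\prod_j\chi(g_j)$.

Take $v\in V(k_\varepsilon)$ and $u=k_\varepsilon v/N(k_\varepsilon)$. Then $u(*)>0$, and $v(*)>0$ by (4). The part of $v^{\otimes m}$ on the deleted columns has norm $(1-v(*)^r)^{m/r}$. The part of $u^{\otimes m}$ on the deleted rows has norm $(1-u(*)^q)^{m/q}$. Hence
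$$\frac{N(\hat k)}{N(k_\varepsilon)^m}\ge1-(1-v(*)^r)^{m/r}-(1-u(*)^q)^{m/q}.$$
Fix $m$ such that the right side is at least $1-\delta$.

Every maximizer of $\hat k$, extended by zero, then belongs to $V_\delta(k_\varepsilon^{\otimes m})$. By 4.2, its $m$ marginals $\bar v_1,\dots,\bar v_m$ belong to $V_\delta(k_\varepsilon)$. So $\hat\theta(v)=\prod_j\theta(\bar v_j)$ satisfies (a).

Finally, take $n+1$ rows or columns of $\hat k$. The first has a coordinate $*$, say in position $j$. Some odd $g\in G$ fixes the $j$-th coordinates of the other $n$. Acting in position $j$ alone, it fixes all $n+1$. This proves (b). ∎

From now on $n\ge2$, and $k$ has an $n$-hidden sign. We first express the sign by powers of linear forms.

**Lemma 4.5.** *There is a finite $G$-invariant set $Z\subset V(k)$ such that, for all large $\beta$, the function*
$$\vartheta_\beta(v)=\sum_{z\in Z}\operatorname{sgn}\theta(z)\,\langle z^{r-1},v\rangle^\beta$$
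*has no zero on $V(k)$.*

**Proof.** For $z,v\in V(k)$, Hölder's inequality gives $\langle z^{r-1},v\rangle\le1$, with equality exactly when $z=v$. The pairs with $\theta(z)\theta(v)<0$ form a compact set, on which this quantity is at most some $\rho<1$. Fix $\rho<\rho'<1$. By compactness, choose a finite invariant $Z$ such that each $v\in V(k)$ satisfies $\langle z^{r-1},v\rangle>\rho'$ for some $z\in Z$. Then
$$\operatorname{sgn}\theta(v)\,\vartheta_\beta(v)\ge(\rho')^\beta-|Z|\rho^\beta,$$
which is positive for large $\beta$. ∎

Let $\mathcal E$ be the set of edges of the complete graph on $\{0,\dots,n\}$, and let $\Gamma=G^{\mathcal E}$. For each vertex $a$, put
$$\chi_a(g)=\prod_{e\ni a}\chi(g_e),\qquad L_a=Z^{\{e\,:\,e\ni a\}},\qquad\sigma(l)=\prod_{e\ni a}\operatorname{sgn}\theta(l_e)\quad(l\in L_a).$$
The group $\Gamma$ acts coordinatewise on $L=\bigsqcup_aL_a$, and $\sigma(gl)=\chi_a(g)\sigma(l)$ on $L_a$. An odd element placed on one edge changes the signs $\chi_a$ exactly at its two ends. So $(\chi_a(g))_a$ can be any vector of signs with product $1$.

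A *system* is a $\Gamma$-invariant matrix $M$, together with nonnegative vectors $\omega_l$ ($l\in L$) indexed by its columns, such that $\omega_{gl}=g\omega_l$. We set
$$\Theta_a^\beta(v)=\sum_{l\in L_a}\sigma(l)\langle\omega_l,v\rangle^\beta,\qquad\text{so that}\qquad\Theta^\beta_a(gv)=\chi_a(g)\Theta_a^\beta(v).$$
The system has *property $P(\beta)$* if $\prod_a\Theta^\beta_a>0$ on $V(M)$.

The *initial system* is $M=k^{\otimes\mathcal E}$ with
$$\omega_l=\bigotimes_{e\ni a}l_e^{\,r-1}\otimes\bigotimes_{e\not\ni a}\mathbf 1\qquad(l\in L_a).$$
By 4.2, its maximizers are products $v=\bigotimes v_e$ with $v_e\in V(k)$. For these,
$$\Theta_a^\beta(v)=\prod_{e\ni a}\vartheta_\beta(v_e)\prod_{e\not\ni a}\langle\mathbf 1,v_e\rangle^\beta .$$
Each $\vartheta_\beta(v_e)$ occurs twice in the product over $a$. By 4.5, the initial system has $P(\beta)$ for all large $\beta$. The next lemma lowers the exponent.

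**Lemma 4.6.** *Suppose that $(M,\omega)$ has $P(\gamma\beta)$, where $\beta>0$. Let $W$ be the matrix with rows $\omega_l$, and let*
$$M_\varepsilon=\begin{pmatrix}M&0\\ \varepsilon W&\varepsilon\,\mathrm{Id}\end{pmatrix},$$
*the new rows and the new columns being indexed by $L$. Let $\omega'_l$ be the unit vector of the new column $l$. Then, for small $\varepsilon>0$, $(M_\varepsilon,\omega')$ is a system with $P(\beta)$.*

**Proof.** Invariance follows from $\omega_{gl}=g\omega_l$. Let $(v,\xi)\in V(M_\varepsilon)$. Equation (4) at the new column $l$ gives
$$\xi_l=\lambda_\varepsilon\big(\langle\omega_l,v\rangle+\xi_l\big)^\gamma,\qquad\lambda_\varepsilon=\big(\varepsilon/N(M_\varepsilon)\big)^{q/(r-1)}>0 .$$
So $P(\beta)$ is the requirement that, at every maximizer,
$$\prod_a\sum_{l\in L_a}\sigma(l)\big(\langle\omega_l,v\rangle+\xi_l\big)^{\gamma\beta}>0 .$$
If this failed along a sequence $\varepsilon\to0$, a subsequence of the corresponding maximizers would converge to some $(v,0)$ with $v\in V(M)$. We would get $\prod_a\Theta_a^{\gamma\beta}(v)\le0$, contrary to the assumption. ∎

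Choose $j$ such that the initial system has $P(q\gamma^j)$, and apply 4.6 $j$ times. We obtain a system $(M,\omega)$ with $P(q)$.

For $c\in\{\pm1\}^{\{0,\dots,n\}}$ and a new parameter $\varepsilon>0$, form $M^c$ by adding to $M$ one more row for each $l\in L$. For $l\in L_a$, this row is $\varepsilon\omega_l$ if $\sigma(l)=c_a$, and zero otherwise. Let $c^1=(1,1,\dots,1)$ and $c^0=(-1,1,\dots,1)$.

**Lemma 4.7.** *For small $\varepsilon>0$, $N(M^{c^0})<N(M^{c^1})$.*

**Proof.** The function $R(v)=\sum_{l\in L}\langle\omega_l,v\rangle^q$ is $\Gamma$-invariant. For $v\ge0$,
$$\|M^cv\|_q^q=\|Mv\|_q^q+\frac{\varepsilon^q}2\Big(R(v)+\sum_ac_a\Theta^q_a(v)\Big).$$
Since limits of maximizers lie in $V(M)$, it follows that
$$N(M^c)^q=N(M)^q+\frac{\varepsilon^q}2\,\mu(c)+o(\varepsilon^q),\qquad\mu(c)=\max_{V(M)}\Big(R+\sum_ac_a\Theta_a^q\Big).$$

Let $v\in V(M)$. By $P(q)$, the numbers $\Theta^q_a(v)$ are nonzero and their signs have product $1$. Replacing $v$ by a suitable $gv$ makes them all positive. Hence
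$$\mu(c^1)=\max_{V(M)}\Big(R+\sum_a|\Theta^q_a|\Big).$$
On the other hand, for each $v\in V(M)$, at least one of the numbers $c^0_a\Theta^q_a(v)$ is negative. The maximum defining $\mu(c^0)$ is attained, so $\mu(c^0)<\mu(c^1)$. ∎

**End of the proof of Theorem 4.1.** Fix $\varepsilon$ as in 4.7. Let $\Pi$ be the disjoint union of the rows and columns of $M^c$; this set does not depend on $c$. Give it the uniform probability. Put $H^c(x,y)=M^c(x,y)$ if $x$ is a row and $y$ a column, and $H^c(x,y)=0$ otherwise. Then $\|H^c\|_{r\to q}$ is a fixed positive multiple of $N(M^c)$. It remains to show that $H_0=H^{c^0}$ and $H_1=H^{c^1}$ are $n$-equivalent.

Call the rows and columns of $k^{\otimes\mathcal E}$ *central*. Every other point of $\Pi$ lies in a copy of some $L_a$, and we call $a$ its *owner*. The action of $\Gamma$ preserves owners. Put $(g\cdot c)_a=\chi_a(g)c_a$. By construction,
$$H^{g\cdot c}(gx,gy)=H^c(x,y),$$
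and $H^c(x,y)$ depends on $c$ only through its value at the owner of $x$, if there is one.

For a tuple $x$, let $O(x)$ be the set of owners of its entries. Define $\kappa^c(x)$ as the $\Gamma$-orbit of the pair $(x,c|_{O(x)})$, and take $\kappa_i=\kappa^{c^i}$. The empty tuple has only one colour. Properties (E1) and (E2) follow from the preceding remarks.

We prove (E3) for arbitrary $c,c'$. Let $\kappa^c(x)=\kappa^{c'}(x')$, the common length being at most $n-1$. Since $\Gamma$ preserves the measure, we may assume that $x'=x$ and that $c'=c$ on $O(x)$. If $y$ is central, or if $c$ and $c'$ agree at its owner, then $\kappa^c(x,y)=\kappa^{c'}(x,y)$.

Now let $a$ be a vertex with $c_a\ne c'_a$, so that $a\notin O(x)$. There are $n+1$ vertices, so we can choose $b\notin O(x)\cup\{a\}$. Put $e=\{a,b\}$. By 4.3(b), some odd element of $G$ fixes the $e$-th coordinates of all central entries of $x$. Let $g\in\Gamma$ be this element, placed on the edge $e$. It also fixes the other entries of $x$, because their owners are not in $e$. Moreover $g\cdot c=c'$ on $O(x)\cup\{a\}$. Thus, for every $y$ with owner $a$,
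$$\kappa^c(x,y)=\kappa^{g\cdot c}(x,gy)=\kappa^{c'}(x,gy).$$
The map $y\mapsto gy$ permutes the points with owner $a$. Doing this for each such $a$ proves (E3). ∎

## 5. Inclusion of level sets and acting conditions

We return to $\Omega=[0,1]$.

**Theorem 5.1.** *Let $1<r<q<\infty$ and $n\ge2$. There are $\eta\in(0,r-1)$ and two nonnegative kernels $K_0,K_1$ on $\Omega$ such that:*

*(i) $K_0$ and $K_1$ pass exactly the same tests of order $n$;*

*(ii) $K_0$ is compact from $L_{r-\eta}$ to $L_{q+\eta}$, hence from $L_r$ to $L_q$;*

*(iii) $K_1$ is unbounded from $L_{r+\eta}$ to $L_{q-\eta}$, hence from $L_r$ to $L_q$.*

**Proof.** Take $H_0,H_1$ on $\Pi$ from 4.1. On a finite set, the norms depend continuously on the exponents. After multiplying both kernels by one constant, we have for small $\eta$
$$\|H_0\|_{r-\eta\to q+\eta}<1<\|H_1\|_{r+\eta\to q-\eta}.$$
The kernels $H_0^{\otimes j}$ and $H_1^{\otimes j}$ on $\Pi^j$ are $n$-equivalent. Indeed, colour a tuple by the list of the colours of its $j$ coordinate tuples; (E3) follows by independence.

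Split $\Omega$ into intervals $\Omega_j$ of length $m_j=1/(j(j+1))$, $j\ge1$. Split $\Omega_j$ into equal intervals indexed by $\Pi^j$. Let $K_i$ be the step function given by $H_i^{\otimes j}$ on each $\Omega_j^2$, and zero elsewhere.

Colour a tuple by recording which $\Omega_j$ contains each entry and, for each $j$ which occurs, the colour of the corresponding subtuple in $\Pi^j$. Properties (E1) and (E2) are immediate. Property (E3) is checked on each $\Omega_j$, using the possibly empty subtuple which lies there. So $K_0$ and $K_1$ are $n$-equivalent, and 3.5 gives (i).

The product formula of 4.2 holds, with the same proof, for any exponents $r_1,q_1\in(1,\infty)$. The $j$-th block of $K_i$ therefore has norm
$$m_j^{\,1+1/q_1-1/r_1}\,\|H_i\|_{r_1\to q_1}^{\,j}$$
from $L_{r_1}$ to $L_{q_1}$. In case (ii) these norms are summable and the blocks have finite rank. In case (iii) they tend to infinity. ∎

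To pass between kernels and integrands, let $1<r,q<\infty$ and put
$$f_K(x,y,s,t)=K(x,y)\,|s|^{p/q'}|t|^{p/r}.$$
This integrand belongs to $\mathcal F_d$ for $d=p(1+1/r-1/q)$.

**Lemma 5.2.** *$J_{f_K}$ is finite on $L_p$ if and only if $\|K\|_{r\to q}<\infty$.*

**Proof.** Sufficiency follows from Hölder's inequality. Conversely, by 2.2, $J_{f_K}\le C$ on $I_p^{\le2}$. Given nonnegative unit vectors $\phi\in L_{q'}$ and $\psi\in L_r$, take $u=(\phi^{q'}+\psi^r)^{1/p}$. Then $\int\phi\,K\psi\le J_{f_K}(u)\le C$. ∎

**Corollary 5.3.** *(Positive integral operators). Let $1<r,q<\infty$. The nonnegative kernels bounded from $L_r$ to $L_q$ are characterized by a test of finite order if and only if $q\le r$.*

**Proof.** If $q\le r$, which is the classical case, then $f_K\in\mathcal F_p$. By 5.2, 2.2 and 2.4, condition (G) for $f_K$ is such a test. If $r<q$, Theorem 5.1 excludes every order. ∎

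**Corollary 5.4.** *(Level sets of a double integral). Let $1\le p<\infty$ and $d>0$. For $f\in\mathcal F_d$, consider the property*
$$I_p^{\le1}\subset J_f^{\le c}\quad\text{for some real }c,$$
*or equivalently, that $J_f$ is finite on $L_p$.*

*(i) If $d\le p$, it is characterized by the growth condition (G), a test of order 2.*

*(ii) If $d>p$, no test of finite order characterizes it on $\mathcal F_d$.*

**Proof.** Assertion (i) is 2.4. For (ii), choose $1<r<q<\infty$ with $p(1+1/r-1/q)\le d$. Then $f_K\in\mathcal F_d$ for every kernel $K$. By 5.2, a test characterizing the property would characterize the kernels bounded from $L_r$ to $L_q$. This contradicts 5.3. ∎

**Corollary 5.5.** *(Urysohn operators). Let $1\le p<\infty$, $1<q<\infty$ and $d>0$. For the integrands $\Phi(x,y,t)$ of $\mathcal F_d$ which do not depend on $s$, put*
$$\mathbf U_\Phi u(x)=\int\Phi(x,y,u(y))\,dy .$$
*On this class, the property $\mathbf U_\Phi(L_p)\subset L_q$ is characterized by a test of finite order if and only if $d\le p/q$. In that case it is equivalent to (G) for $f=|s|^{p/q'}\Phi$.*

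**Proof.** Let $d\le p/q$, so that $f\in\mathcal F_p$. If $\mathbf U_\Phi(L_p)\subset L_q$, then $J_f$ is finite by Hölder's inequality, and (G) follows from 2.2 and 2.4. Conversely, assume (G) and let $u\in L_p$. By (3), $\int\phi\,\mathbf U_\Phi u<\infty$ for every nonnegative $\phi\in L_{q'}$. Hence $\mathbf U_\Phi u\in L_q$.

Let $d>p/q$. Choose $r\in(1,q)$ with $p/r\le d$, and take $\Phi=K(x,y)|t|^{p/r}$. Then $\mathbf U_\Phi(L_p)\subset L_q$ if and only if $K$ maps $L_r$ into $L_q$. For a positive operator this is equivalent to boundedness, so 5.3 applies. ∎
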